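\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\bH}{\mathbb H}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\fsl}{\mathfrak{sl}_2}
\newcommand{\sz}{\mathsf z}
\newcommand{\sg}{\mathsf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
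\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Recovering the past of a 2D stochastic Euler flow from one snapshot:\\ power-law noise and smooth initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\begin{tabular}{l@{\ \ }p{350pt}}
\hline\\[-.4em]
\textsc{Abstract}: &
We consider the vorticity form of the Euler equations on the two-dimensional torus, with linear friction $\theta\ge0$ and additive noise $\sigma(-\Delta)^{-\gamma}\mathrm dW$, where $\sigma>0$ and $\gamma>1/2$. The initial vorticity is either unknown and smoother than the noise, or known and as regular as the solution. We prove that the vorticity at a single unknown time $T>0$ almost surely determines $\gamma,\theta,\sigma,T$, the whole trajectory on $[0,T]$, and the realization of the noise. This remains true after discarding any finite number of Fourier modes, and the four parameters are determined by the vorticity on any open set. Consequently, the transition probabilities are pairwise singular, in contrast with the Navier--Stokes equations. The proof identifies the limit of directional $\Delta$-variations at a point with the Poisson transform of a curve in the hyperbolic plane, and shows that the transform determines the curve because the velocity of the curve is Brownian. For known $\gamma$ and unknown initial data smoother than the noise, we obtain strongly consistent estimators of $\theta,\sigma,T$ and the trajectory from one discretely sampled snapshot.\\[.5em]
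\textsc{Keywords}: & statistical inference for SPDEs; $\Delta$-power variations; stochastic Euler equations; identifiability; singular measures; Poisson transform\\
\textsc{MSC2020}: & Primary 60H15; Secondary 62M40, 60G30, 35Q31, 35R30.\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

This paper asks how much of a nonlinear stochastic partial differential equation (SPDE) can be learned from its solution at a single time. Cialenco, Kim and Pasemann \cite{CKP21}, extending \cite{CH20}, studied this question for one-dimensional equations
\begin{equation}\label{eq:general}
\mathrm dX_t=-\theta(-\Delta)^{\alpha/2}X_t\dd t+F(X_t)\dd t+\sigma(-\Delta)^{-\gamma}\mathrm dW_t,\qquad \alpha>0 .
\end{equation}
Their $\Delta$-power variations, built from finite differences of high order, apply to snapshots of any finite regularity. Under their assumptions the nonlinearity contributes only a smoother perturbation, and the limit depends on $\theta$ and $\sigma$ only through $\sigma^2/\theta$. One of the two parameters must therefore be known. Joint estimation from discrete data is possible if many times are observed \cite{HT21}; see also \cite{Sch26} on the loss of the time scale in snapshots of linear systems.

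For parabolic equations such a loss of information is often unavoidable. Mattingly and Suidan \cite{MS05} showed that the fixed-time laws of the hyperviscous 2D Navier--Stokes equations are equivalent to Gaussian laws. Coe, Hairer and Tolomeo \cite{CHT25} proved that all transition probabilities of the 2D Navier--Stokes equations with power-law noise are equivalent to one Gaussian measure. For sufficiently regular noise they extended this to all $\alpha\in(4/3,2]$. In these cases a snapshot determines neither the initial condition nor the elapsed time.

We show that the opposite holds for the same nonlinearity at the endpoint $\alpha=0$. This is the stochastic Euler equation with linear (Ekman) friction,
\begin{equation}\label{eq:euler}
\mathrm dX_t=-\theta X_t\dd t-u_t\cdot\nabla X_t\dd t+\sigma(-\Delta)^{-\gamma}\mathrm dW_t,\qquad u_t=\nabla^\perp\Delta^{-1}X_t,\qquad x\in\T^2 .
\end{equation}
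Here $\theta\geq0$, $\sigma>0$, and $W$ is a cylindrical Wiener process. We allow every $\gamma>1/2$, which is the whole range in which the noise is function valued. Its spatial regularity is then just below $s=2\gamma-1$. Suppose that $X_0$ is unknown and has H\"older regularity greater than $s$, and let $T>0$. We prove the following.
\begin{enumerate}[(a)]
\item The restriction of $X_T$ to any open set almost surely determines $\gamma,\theta,\sigma$ and $T$. For any $n$, the Fourier modes of $X_T$ with $|k|>n$ almost surely determine $(X_t)_{t\le T}$ and $(W_t)_{t\le T}$. Both statements also hold for a known $X_0$ that is only as regular as the solution (Theorem~\ref{thm:main}).
\item The laws of $X_T$ for different $(\gamma,\theta,\sigma,T,X_0)$ are mutually singular. Each is singular with respect to every law with independent Fourier modes (Corollary~\ref{cor:singular}).
\item If $\gamma$ is known, the values of $X_T$ on a grid of vanishing mesh yield strongly consistent estimators of $\theta,\sigma,T$ and of the trajectory (Theorem~\ref{thm:estimator}).
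\end{enumerate}
Thus, although every mode is forced by an independent Brownian motion, the map from the noise path to the terminal state is injective outside a null set. The effect is due to the nonlinearity. Without the transport term, and for smooth $X_0$, a snapshot identifies only $\gamma$ and the number $\sigma^2\int_0^Te^{-2\theta t}\dd t$.

The nonlinearity in \eqref{eq:euler} is not a smoother perturbation, so we replace the usual splitting argument by a Lagrangian one. In Section~\ref{sec:var} we show that $\Delta$-variations along short segments converge to an explicit random limit. At a point $x$, this limit is a superposition of all the deformations undergone by the fluid particle that is at $x$ at time $T$. Modulo rotations, these deformations form a curve in the hyperbolic plane, and the limit is equivalent to the Poisson transform of a weighted occupation measure of this curve.

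The main difficulty is to recover the curve from the transform. This resembles the inverse problem of potential theory. The curve may have loops, and mass enclosed by a loop might be swept onto the loop without being noticed from outside. In Section~\ref{sec:curve} we show that a density which is invisible in this way must oscillate, at small scales, a quarter period out of phase with the tangent angle of the curve. This is impossible when the velocity of the curve is Brownian. Section~\ref{sec:strain} verifies the required properties for the curves generated by \eqref{eq:euler}. The main theorem is proved in Section~\ref{sec:main}, and discrete sampling is treated in Section~\ref{sec:discrete}.

The closest statistical results known to us concern a single deformation of a Gaussian field \cite{GP00,AS08,AC09}. In particular, Anderes and Chatterjee \cite{AC09} recover such a deformation up to a rigid motion from directional quadratic variations, and we borrow this idea. Here a continuum of deformations is superposed, and they are themselves functions of the noise. Quadratic variations of higher order differences go back at least to \cite{IL97}. The description of small-scale vorticity through Lagrangian stretching is familiar in physics at the level of ensemble averages \cite{NOAG00}. Calibration of stochastic Euler equations from observations over a time interval is studied in \cite{LP22}, and invariant measures of damped, randomly forced Euler equations in \cite{BF20,BFZ26}. Singularity with respect to a Gaussian reference measure is proved for many singular parabolic SPDEs in \cite{HKN24}, and non-invariance of generic Gaussian measures under the deterministic Euler flow in \cite{BL23}. None of these works recovers a trajectory from one of its states.

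\section{Preliminaries}\label{sec:prelim}

Functions on $\T^2=\R^2/(2\pi\Z)^2$ are regarded as periodic functions on $\R^2$. All vorticities have mean zero, and $W$ is a cylindrical Wiener process on the space $H$ of real mean zero functions in $L^2(\T^2)$. We write $\xi^\perp=(-\xi_2,\xi_1)$ and $\Delta_vf(x)=f(x+v)-f(x)$. A rigid motion is a map $x\mapsto Rx+b$ with $R\in SO(2)$. The real $2\times2$ matrices with determinant one, respectively trace zero, are denoted by $SL_2$ and $\fsl$.

Let $\cC^r$, $r>0$, be the H\"older--Zygmund spaces, with norms $\|\cdot\|_r$. Their elements may take values in a Hilbert space. We put
\[
s:=2\gamma-1>0,\qquad \cC^{s-}:=\bigcap_{r<s}\cC^r,\qquad \cC^{s+}:=\bigcup_{r>s}\cC^r ,
\]
and give $\cC^{s-}$ its Fr\'echet topology. The noise can be written as $(-\Delta)^{-\gamma}W_t(x)=\langle\phi(x),W_t\rangle$, where $\phi:\T^2\to H$ satisfies
\begin{equation}\label{eq:phi}
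\langle\phi(x),\phi(y)\rangle=\frac1{4\pi^2}\sum_{k\in\Z^2\setminus\{0\}}|k|^{-4\gamma}\cos(k\cdot(x-y)).
\end{equation}
Since $4\gamma=2s+2$, we have $\|\Delta_v^M\phi(x)\|_H\lesssim|v|^s$ for $M>s$. In particular $\phi\in\cC^{s-}$.

Any path $X\in C([0,\infty);\cC^{s-})$ determines the velocity $u$ and its flow $\Phi$, given by $\partial_t\Phi_t=u_t\circ\Phi_t$ and $\Phi_0=\mathrm{id}$. The maps $\Phi_t$ preserve Lebesgue measure, and $\nabla\Phi_t$ and $\nabla\Phi_t^{-1}$ are continuous paths in $\cC^{s-}$. We set
\[
Y_t:=e^{\theta t}X_t\circ\Phi_t-X_0,\qquad G_t:=\nabla\Phi_t,\qquad A_t:=(\nabla u_t)\circ\Phi_t ,
\]
so that $\dot G_t=A_tG_t$. The pressure $p_t$ is defined by $-\Delta p_t=\operatorname{tr}((\nabla u_t)^2)$.

\begin{proposition}\label{prop:wp}
For each deterministic $X_0\in\cC^{s-}$, equation \eqref{eq:euler} has a unique distributional solution that is adapted to $W$ and has paths in $C([0,\infty);\cC^{s-})$. For every $a\in\T^2$, almost surely for all $T$,
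\begin{align}
Y_T(a)&=\sigma\int_0^Te^{\theta t}\langle\phi(\Phi_t(a)),\mathrm dW_t\rangle,\label{eq:Y}\\
A_T(a)&=A_0(a)-\int_0^T\big(A_t(a)^2+\theta A_t(a)+\nabla^2p_t(\Phi_t(a))\big)\dd t+\sigma B_T(a),\label{eq:A}
\end{align}
where $B(a)$ is a Brownian motion in $\fsl$ whose covariance is nondegenerate and depends only on $\gamma$. For fixed $\gamma$, the laws of $X$ are tight when $(\theta,\sigma,X_0)$ ranges over a bounded set.
\end{proposition}

Well-posedness is classical for sufficiently smooth noise \cite{GV14,BF20}. As we need the exact regularity for every $s>0$, we give a proof in the Appendix. Our splitting of the solution is
\[
X_t=\overline X_t+\widetilde X_t,\qquad \overline X_t:=e^{-\theta t}\,Y_t\circ\Phi_t^{-1},\qquad \widetilde X_t:=e^{-\theta t}X_0\circ\Phi_t^{-1}.
\]

\section{Directional $\Delta$-variations under deformations}\label{sec:var}

For $N\in\mathbb N$ let
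\[
M:=\lceil s\rceil+2,\qquad \kappa:=\frac{1\wedge s^2}{s+4},\qquad h:=\frac{2\pi}N,\qquad K:=\lceil N^\kappa\rceil .
\]
For a real function $f$ and $x,v,y\in\R^2$ we define
\begin{align*}
D_Nf(x,v)&:=K^{-1/2}h^{-s}\big(\Delta^M_{hv}f(x+jhv)\big)_{0\le j<K}\in\R^K,\\
V_N(f;x,v,y)&:=D_Nf(x,v)\cdot D_Nf(x+hy,v).
\end{align*}
For $y=0$ this is, up to normalization, the $\Delta$-power variation of order $(2,M,s)$ from \cite{CKP21}, taken along a shrinking segment in the direction $v$. The lag $y$ lets us include integer values of $s$. For bounded $v$ and $r<M$,
\begin{equation}\label{eq:trivial}
|D_Nf(x,v)|\lesssim h^{r-s}\|f\|_r .
\end{equation}

The first lemma allows a deformation to be replaced by its linearization, even when $s$ is large.

\begin{lemma}\label{lem:deform}
There is a non-integer $r\in(0,s)$ with the following property. Let $f$ be Hilbert space valued and let $\Psi:\R^2\to\R^2$, with $\|f\|_r\le L$ and $\|\nabla\Psi\|_r\le L$. Put $G=\nabla\Psi(x)$. Then, for $|v|\le L$ and $|y|\le LK$,
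\[
h^{-s}\big\|\Delta^M_{hv}(f\circ\Psi)(x+hy)-\Delta^M_{hGv}f(\Psi(x)+hGy)\big\|\le C_LK^{-2}.
\]
In particular, for real $f$ and $|v|,|y|\le L$,
\begin{equation}\label{eq:deform}
\big|D_N(f\circ\Psi)(x+hy,v)-D_Nf(\Psi(x)+hGy,Gv)\big|\lesssim K^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=1\wedge r^2$. We claim that, for bounded $z$, the function $z\mapsto f(\Psi(x+z))-f(\Psi(x)+Gz)$ is a polynomial of degree less than $M$ plus $O(|z|^{r+\delta})$.

If $r<1$, the two arguments of $f$ differ by $O(|z|^{1+r})$, and the claim holds with the zero polynomial. If $r>1$, let $P$ be the Taylor polynomial of $f$ at $\Psi(x)$ of degree $\lfloor r\rfloor$. The two arguments differ by $O(|z|^2)$, and $\nabla(f-P)=O(|z|^{r-1})$ between them. Hence $f-P$ contributes $O(|z|^{r+1})$. The contribution of $P$ is of class $\cC^{r+1}$ in $z$, so it is a polynomial of degree at most $\lfloor r\rfloor+1<M$ plus $O(|z|^{r+1})$. This proves the claim.

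Differences of order $M$ annihilate the polynomial, so the quantity to be estimated is $O(h^{-s}(Kh)^{r+\delta})$. This is $O(K^{-2})$ if $(1-\kappa)(r+\delta)-s>2\kappa$. By the choice of $\kappa$ the inequality holds at $r=s$, and hence for $r$ slightly smaller than $s$.
\end{proof}

The small-scale covariance of the noise is described by the continuous function
\[
c(v,y):=\frac1{4\pi^2}\int_{\R^2}|\xi|^{-4\gamma}|e^{i\xi\cdot v}-1|^{2M}\cos(\xi\cdot y)\dd\xi .
\]

\begin{lemma}\label{lem:cov}
For $|v|\le L$, $|y|\le LK$ and $b\in\R^K$,
\[
h^{-2s}\big\langle\Delta^M_{hv}\phi(x),\Delta^M_{hv}\phi(x+hy)\big\rangle=c(v,y)+O(K^{-2}),\qquad
0\le\sum_{j,l}b_jb_l\,c(v,(l-j)v)\lesssim|b|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, the first expression is the Riemann sum of $c(v,y)$ over $h\Z^2$. Since $2M\ge4\gamma+2$, the gradient of the integrand is $O(K(1+|\xi|)^{-4\gamma})$. The error is therefore $O(hK)$, which is $O(K^{-2})$ because $\kappa\le1/4$.

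Integrating out the component of $\xi$ orthogonal to $v$, we find that the quadratic form equals
\[
C|v|^{2s}\int_\R|\eta|^{-2s-1}|e^{i\eta}-1|^{2M}\Big|\sum_jb_je^{ij\eta}\Big|^2\dd\eta .
\]
The $2\pi$-periodization of the weight $|\eta|^{-2s-1}|e^{i\eta}-1|^{2M}$ is bounded, and Parseval's identity finishes the proof.
\end{proof}

We define the \emph{local spectral density} of the snapshot by
\begin{equation}\label{eq:S}
S_T(x,\xi):=\sigma^2\int_0^Te^{-2\theta(T-t)}\big|\nabla(\Phi_t\circ\Phi_T^{-1})(x)\,\xi^\perp\big|^{-4\gamma}\dd t,\qquad \xi\neq0 .
\end{equation}

\begin{theorem}\label{thm:lln}
Let $X_0$ and $g$ be deterministic periodic functions in $\cC^{s-}$, and let $X$ solve \eqref{eq:euler}. Almost surely, as $N\to\infty$, locally uniformly in $(T,x,v,y,x',v')$,
\begin{gather}
V_N(\overline X_T;x,v,y)\to\frac1{4\pi^2}\int_{\R^2}S_T(x,\xi)|e^{i\xi\cdot v}-1|^{2M}\cos(\xi\cdot y)\dd\xi,\label{eq:lln}\\
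D_N\overline X_T(x,v)\cdot D_Ng(x',v')\to0 .\label{eq:orth}
\end{gather}
Moreover, let $\mathrm{err}_N$ be the supremum of the error in \eqref{eq:lln} over a compact set. For fixed $\gamma$, $\sup_{N\ge n}\mathrm{err}_N\to0$ in probability as $n\to\infty$, uniformly over bounded sets of $(\theta,\sigma,X_0)$.
\end{theorem}

\begin{proof}
We first treat $Y$, which is a martingale in time. Take $r$ from Lemma~\ref{lem:deform}, fix $L$, and let
\[
\tau:=L\wedge\inf\{t:\|\nabla\Phi_t\|_r+\|\nabla\Phi_t^{-1}\|_r+\|Y_t\|_r\ge L\}.
\]
By Proposition~\ref{prop:wp}, $\tau\to\infty$ as $L\to\infty$, almost surely, and in probability uniformly over bounded sets of parameters. All constants below are uniform over such sets.

Fix $a\in\T^2$ and vectors $v,v',y$ of length at most $L^2$. By \eqref{eq:Y}, $Z^y_t:=D_NY_{t\wedge\tau}(a+hy,v)$ is a continuous martingale in $\R^K$. Apply Lemma~\ref{lem:deform} to $\phi\circ\Phi_t$, and then Lemma~\ref{lem:cov}. With $G_t=G_t(a)$, we get for $t<\tau$
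\[
\frac{\mathrm d}{\mathrm dt}\langle Z^0_j,Z^y_l\rangle_t=\frac{\sigma^2e^{2\theta t}}K\Big(c\big(G_tv,\,G_ty+(l-j)G_tv\big)+O(K^{-2})\Big).
\]
The same formula, without the term $G_ty$, holds for $\langle Z^y_j,Z^y_l\rangle$. By the second part of Lemma~\ref{lem:cov}, the matrix $\frac{\mathrm d}{\mathrm dt}\langle Z^y\rangle_t$ has operator norm $O(K^{-1})$, and thus trace $O(1)$.

We now use the Burkholder--Davis--Gundy inequality twice. First, all moments of $\sup_t|Z^y_t|$ are bounded uniformly in $N$. Second, for a deterministic unit vector $b$, the suprema of the martingales
\[
Z^0\cdot Z^y-\sum_j\langle Z_j^0,Z_j^y\rangle=\int Z^0\cdot\mathrm dZ^y+\int Z^y\cdot\mathrm dZ^0
\qquad\text{and}\qquad b\cdot Z^0
\]
are $O(K^{-1/2})$ in every $L^p(\Omega)$. By \eqref{eq:trivial}, the deterministic vector $D_Ng(x',v')$ has length $O(K^{1/8})$. Consequently,
\begin{equation}\label{eq:lagr}
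\sup_{T\le\tau}\Big|V_N(Y_T;a,v,y)-\sigma^2\!\int_0^T\!e^{2\theta t}c(G_tv,G_ty)\dd t\Big|
+\sup_{T\le\tau}\big|D_NY_T(a,v)\cdot D_Ng(x',v')\big|
\end{equation}
exceeds $K^{-1/4}$ with a probability that decays faster than any power of $N$.

For $T\le\tau$, the terms of \eqref{eq:lagr} that depend on $N$ are H\"older continuous in $(a,v,y,x',v')$, with a fixed exponent and a deterministic constant that is polynomial in $N$. The integral has a deterministic modulus of continuity. Hence the supremum of \eqref{eq:lagr} over these variables differs by a deterministic $o(1)$ from its maximum over a net of polynomial cardinality. By a union bound and the Borel--Cantelli lemma, this supremum tends to zero almost surely, with the uniformity stated in the theorem.

Since the convergence is uniform, we may substitute the anticipating values $a=\Phi_T^{-1}(x)$, $G_T^{-1}v$ and $G_T^{-1}y$. Apply \eqref{eq:deform} pathwise with $f=Y_T$ and $\Psi=\Phi_T^{-1}$. Its error $O(K^{-2})$ is negligible, also after multiplication by $|D_Ng|$. This gives \eqref{eq:orth}. It also shows that $V_N(\overline X_T;x,v,y)$ converges to
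\[
\sigma^2\int_0^Te^{-2\theta(T-t)}c(J_tv,J_ty)\dd t,\qquad J_t:=G_tG_T^{-1}=\nabla(\Phi_t\circ\Phi_T^{-1})(x).
\]
A linear change of variables in $c$, together with the identity $|J^{-\top}\xi|=|J\xi^\perp|$ for $J\in SL_2$, yields \eqref{eq:lln}.
\end{proof}

If $X_0\in\cC^{s+}$, then $D_N\widetilde X_T\to0$ by \eqref{eq:trivial} and \eqref{eq:deform}, so \eqref{eq:lln} holds for the observed field $X_T$ itself. The purpose of \eqref{eq:orth} is to accommodate rougher initial data.

\section{Recovering a curve from its Poisson transform}\label{sec:curve}

This section is deterministic. Let $\bH=\{z\in\mathbb C:\Im z>0\}$. The Poisson transform of a finite, compactly supported measure $m$ on $\bH$ is
\[
\cP m(\lambda):=\int_\bH\Big(\frac{\Im z}{|z-\lambda|^2}\Big)^{2\gamma}m(\mathrm dz),\qquad\lambda\in\R .
\]
With principal branches of the powers, its kernel is the restriction to real $\lambda$ of
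\[
k(\lambda,z):=(\Im z)^{2\gamma}\,\big(i(\lambda-z)\big)^{-2\gamma}\,\big(-i(\lambda-\bar z)\big)^{-2\gamma}.
\]
This function is holomorphic in $\lambda$ outside two vertical half-lines, one going up from $z$ and one going down from $\bar z$.

Put $q:=2\gamma+1>2$. For real continuous functions $f,g$ defined near a point $t$, and a small $\delta>0$, let
\[
I_\eps f:=\eps^{q-3/2}\int_{-\delta}^\delta(\eps-i\ell)^{-q}\big(f(t+\ell)-f(t)\big)\dd\ell,\qquad
[f,g]:=\lim_{\eta\to0}\frac1{|\log\eta|}\int_\eta^1I_\eps f\,\overline{I_\eps g}\,\frac{\mathrm d\eps}\eps .
\]
We say that $f=(f_1,f_2)$ is \emph{Brownian at $t$} if the four limits $[f_j,f_l]$ exist and form a \emph{real} positive definite matrix. A complex function is treated here as the pair of its real and imaginary parts.

By the Cauchy--Schwarz inequality, these limits do not change if each $I_\eps f_j$ is changed by $o(1)$. In particular they do not depend on $\delta$. Suppose that $f$ is Brownian at $t$ and that
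\begin{equation}\label{eq:stable}
g(t'+\ell)-g(t')=\Lambda\big(f(t+b\ell)-f(t)\big)+O(|\ell|^\beta),
\end{equation}
where $\Lambda$ is a real invertible matrix, $b\ne0$ and $\beta\in(1/2,1]$. Then $g$ is Brownian at $t'$. Indeed, $I_\eps g=|b|^{1/2}\Lambda I_{|b|\eps}f+O(\eps^{\beta-1/2})$ if $b>0$, and the same holds with $I_{|b|\eps}f$ conjugated if $b<0$.

\begin{definition}\label{def:generic}
A $C^1$ curve $z:[0,T]\to\bH$ is \emph{generic} if:
\begin{enumerate}
\item[(G1)] $\dot z$ is $2/5$-H\"older continuous and is Brownian at almost every $t$;
\item[(G2)] $\dot z_t\ne0$ and $z_t\ne z_0$ for all $t>0$;
\item[(G3)] if $0<t<t'$ and $z_t=z_{t'}$, then $\dot z_t$ and $\dot z_{t'}$ are not parallel.
\end{enumerate}
\end{definition}

By \eqref{eq:stable}, M\"obius automorphisms of $\bH$ map generic curves to generic curves. The next lemma describes the densities on an arc that produce no singularity when the arc is approached from below.

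\begin{lemma}\label{lem:phase}
Let $\Gamma\subset\bH$ be the graph of a $C^1$ function over a compact real interval. Parametrize it from left to right by arc length, as $\zeta(\ell)$, with $\zeta(0)$ an interior point. Write $\dot\zeta=e^{i\psi}$ with $|\psi|<\pi/2$. Suppose that $\psi$ and a real function $\rho$ are $2/5$-H\"older continuous, and put
\[
F(\lambda)=\int k(\lambda,\zeta(\ell))\rho(\ell)\dd\ell .
\]
If $\partial_\lambda F$ is bounded below $\Gamma$ in a neighborhood of $\zeta(0)$, then at the point $0$
\[
I_\eps\rho-i\rho(0)I_\eps\psi\to0\qquad\text{as }\eps\to0 .
\]
\end{lemma}

\begin{proof}
We approach $\Gamma$ from below along the normal, at the points $\lambda_\eps=\zeta(0)-i\eps e^{i\psi(0)}$. Since $\zeta(\ell)-\zeta(0)=e^{i\psi(0)}\ell+O(|\ell|^{7/5})$,
\[
i(\lambda_\eps-\zeta(\ell))=e^{i\psi(0)}(\eps-i\ell)\big(1+O(|\ell|^{2/5})\big).
\]
For $|\ell|\le\delta$ with $\delta$ small, the arguments of the three factors add up to a number in $(-\pi,\pi)$. Thus
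\begin{equation}\label{eq:kernel}
E_\eps(\ell):=\big(i(\lambda_\eps-\zeta(\ell))\big)^{-q}=e^{-iq\psi(0)}(\eps-i\ell)^{-q}\big(1+O(|\ell|^{2/5})\big).
\end{equation}
Differentiation gives $\partial_\lambda k(\lambda,z)=(i(\lambda-z))^{-q}\big(C_\gamma+O(|\lambda-z|)\big)$, where $C_\gamma=-2i\gamma4^{-\gamma}$. The part $|\ell|>\delta$ of the arc contributes $O(1)$ to $\partial_\lambda F(\lambda_\eps)$. As $q>2$, we obtain
\[
\partial_\lambda F(\lambda_\eps)=C_\gamma\int_{-\delta}^\delta E_\eps(\ell)\rho(\ell)\dd\ell+O(\eps^{2-q}).
\]
The function $E_\eps\dot\zeta$ is the derivative of a constant multiple of $(i(\lambda_\eps-\zeta))^{1-q}$, so its integral over $[-\delta,\delta]$ is $O(1)$. We may therefore replace $\rho(\ell)$ in the last integral by
\[
\rho(\ell)-\rho(0)e^{i(\psi(\ell)-\psi(0))}=\rho(\ell)-\rho(0)-i\rho(0)\big(\psi(\ell)-\psi(0)\big)+O(|\ell|^{4/5}).
\]
Using \eqref{eq:kernel} and $\int|\eps-i\ell|^{-q}|\ell|^{4/5}\dd\ell=O(\eps^{9/5-q})$, we arrive at
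\[
\eps^{q-3/2}\partial_\lambda F(\lambda_\eps)=C_\gamma e^{-iq\psi(0)}\big(I_\eps\rho-i\rho(0)I_\eps\psi\big)+O(\eps^{3/10}).
\]
The left-hand side tends to zero by assumption.
\end{proof}

\begin{theorem}\label{thm:curve}
Let $z$ and $z'$ be generic curves on $[0,T]$ and $[0,T']$, with $z_T=z'_{T'}$. Let $w,w'$ be positive $C^1$ functions on these intervals, and let $m,m'$ be the images of $w(t)\dd t$ and $w'(t)\dd t$ under $z$ and $z'$. If $\cP m=\cP m'$, then $\int_0^Tw=\int_0^{T'}w'$, and
\[
z_t=z'_{t'}\qquad\text{whenever}\qquad\int_0^tw=\int_0^{t'}w' .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the measures agree over a dense open set.}
Remove from $\R$ the critical values of $\Re z$ and $\Re z'$, and the real parts of the four endpoints. What remains is open, and it is dense by Sard's theorem. Over a sufficiently small interval around any remaining point, the two curves consist of finitely many passages, each of which traces a $C^1$ graph over the whole interval. Call such an open interval \emph{clean} if any two of these graphs are either identical or disjoint over it. Every open interval contains a clean one: consider the pairs of graphs in turn, and whenever two differ somewhere, pass to a subinterval on which they differ everywhere.

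We claim that $\nu:=m-m'$ vanishes on the vertical strip over each clean interval $J$. Suppose not, and let $\Gamma$ be the lowest graph over $J$ on which $\nu$ is nonzero. The density of $\nu$ on $\Gamma$ with respect to arc length is a finite sum $\rho=\sum_j\pm\rho_j$. There is one term for each passage through $\Gamma$, and $\rho_j$ is $w/|\dot z|$ or $w'/|\dot z'|$ along that passage. After shrinking $J$, we may assume that $\rho$ has no zeros.

The function $\lambda\mapsto\int k(\lambda,z)\nu(\mathrm dz)$ is holomorphic near $J$ and in the region between $J$ and $\Gamma$. It vanishes on $J$, and hence throughout this region. The part of $\nu$ not carried by $\Gamma$ lies outside the strip or on graphs strictly above $\Gamma$, so its contribution is holomorphic near every interior point of $\Gamma$. Thus Lemma~\ref{lem:phase} applies at every such point.

Consider the $j$-th passage, say of $z$, and let $t(\ell)$ be the time as a function of arc length, measured from an interior point of $\Gamma$. Then $t(\ell)=t(0)+b\ell+O(|\ell|^{7/5})$ with $b\ne0$. The pair $(\rho_j,\psi)=(w/|\dot z|,\arg(\pm\dot z))$ is obtained from $\dot z$ by a local diffeomorphism, apart from the Lipschitz factor $w$. Hence \eqref{eq:stable} holds with $f=\dot z$, $g=(\rho_j,\psi)$ and $\beta=\frac25\cdot\frac75>\frac12$. By (G1), we can choose the point $\zeta(0)\in\Gamma$ so that all the pairs $(\rho_j,\psi)$ are Brownian there. Then $[\rho,\psi]=\sum_j\pm[\rho_j,\psi]$ is real, and $[\psi,\psi]>0$. On the other hand, Lemma~\ref{lem:phase} gives
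\[
[\rho,\psi]=i\rho(0)[\psi,\psi].
\]
This forces $\rho(0)=0$, a contradiction.

\emph{Step 2: the traces agree.}
By (G1), $\Re z$ is not constant on any time interval. Therefore the times at which $\Re z_t$ lies in a clean interval form a dense open set. By Step~1, at these times $z_t$ belongs to the support of $m'$, which is the trace of $z'$. Taking closures and using symmetry, we see that the two curves have the same trace $\Sigma$.

\emph{Step 3: the trace is traversed in the same way.}
By (G3), the pairs $0<t<t'$ with $z_t=z_{t'}$ are isolated, so there are at most countably many. Hence the length of each curve equals the one-dimensional Hausdorff measure $\ell_*$ of $\Sigma$. Let $\zeta,\zeta':[0,\ell_*]\to\Sigma$ be their arc length parametrizations, run backwards from the common endpoint.

Let $y\in\Sigma\setminus\{z_0,z_0'\}$. By (G2), $z$ visits $y$ finitely many times. Near $y$, the set $\Sigma$ is thus a finite union of $C^1$ half-arcs issuing from $y$: two opposite ones for each visit before time $T$, and one more if $y=z_T$. By (G3) their directions are distinct. Each half-arc is therefore, near $y$, the intersection of $\Sigma$ with a narrow cone, so $z'$ yields the same half-arcs.

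At $y=z_T$ exactly one direction has no opposite. Hence $\zeta$ and $\zeta'$ start along the same half-arc. If they agree on $[0,\ell]$ with $0<\ell<\ell_*$, then $\zeta(\ell)\notin\{z_0,z_0'\}$ by (G2), and both continue along the half-arc with direction $\dot\zeta(\ell)$. It follows that $\zeta=\zeta'$.

Finally, $w/|\dot z|$ and $w'/|\dot z'|$ are continuous functions of $\ell\in[0,\ell_*)$. Since $\zeta$ is injective outside a countable set, Step~1 shows that they agree on a dense set. So they agree everywhere, and integration in $\ell$ gives both assertions.
\end{proof}

\section{The case of Brownian strain}\label{sec:strain}

Regard the columns of $G\in SL_2$ as complex numbers $\sg_1,\sg_2$, and put $\sz(G):=\sg_2/\sg_1$. Since $\Im(\bar\sg_1\sg_2)=\det G=1$, we have $\Im\sz(G)=|\sg_1|^{-2}$, and
\begin{equation}\label{eq:poisson}
|G(1,\lambda)^\perp|^{-2}=|\sg_2-\lambda\sg_1|^{-2}=\frac{\Im\sz(G)}{|\sz(G)-\lambda|^2},\qquad\lambda\in\R .
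\end{equation}
Moreover, $\sz(G)=\sz(G')$ if and only if $G'G^{-1}\in SO(2)$. Multiplication of $G$ on the right by a fixed element of $SL_2$ acts on $\sz(G)$ as a M\"obius automorphism of $\bH$.

Each $A\in\fsl$ acts on $\mathbb C$ as $v\mapsto i\omega v+\varsigma\bar v$, with a rotation rate $\omega\in\R$ and a strain $\varsigma\in\mathbb C$. If $\dot G_t=A_tG_t$ and $z_t=\sz(G_t)$, then
\begin{equation}\label{eq:zdot}
\dot z=\frac{\varsigma(\bar\sg_2\sg_1-\sg_2\bar\sg_1)}{\sg_1^2}=-\frac{2i\varsigma}{\sg_1^2}.
\end{equation}

\begin{lemma}\label{lem:bm}
Let $B$ be a nondegenerate Brownian motion in $\fsl$, let $A_t=A_0+\sigma B_t$ with deterministic $A_0\in\fsl$, and let $\dot G_t=A_tG_t$, $G_0=I$. Almost surely, $z_t=\sz(G_t)$ is generic on every interval $[0,T]$.
\end{lemma}

\begin{proof}
The strain $\varsigma_t$ is a nondegenerate planar Brownian motion. By \eqref{eq:zdot}, $\dot z$ is locally $2/5$-H\"older continuous and does not vanish for $t>0$.

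Fix $t>0$ and extend $\beta_\ell=\varsigma_{t+\ell}-\varsigma_t$ to a two-sided Brownian motion. For its two real components,
\[
I_\eps\beta^j=\int_\R(1-i\ell)^{-q}\,\eps^{-1/2}\beta^j_{\eps\ell}\dd\ell+o(1).
\]
Brownian scaling is an ergodic flow in the variable $\log\eps$. By Birkhoff's theorem, $[\beta^j,\beta^l]=C_q\bE[\beta^j_1\beta^l_1]$ almost surely, with $C_q>0$. This matrix is real and positive definite. By Fubini's theorem, $\varsigma$ is almost surely Brownian at almost every $t$. Now \eqref{eq:zdot} and \eqref{eq:stable} give (G1).

For the remaining properties we use a covering argument. Let $E_1,E_2,E_3$ be a basis of $\fsl$. The diffusion $(A,G)$ has noise in the directions $(E_j,0)$ and drift $(0,AG)$. Their brackets are $(0,E_jG)$, so the parabolic H\"ormander condition holds. By \cite{Hor67}, for any starting point the process has a density that is smooth jointly in the state and in the time $t>0$. By \eqref{eq:zdot}, the map $(A,G)\mapsto(z,\dot z)$ is a submersion. Hence the law of $(z_t,\dot z_t)$, restricted to the event $\{|A_t|,|G_t|\le L\}$, has a bounded Lebesgue density, locally uniformly in $t>0$.

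Fix rationals $0<t_1<t_2<t_3<t_4$, and condition on the path up to time $t_2$. Work on the event that $|A|$, $|G|$ and the $\cC^{7/5}$ norm of $z$ are at most $L$ on $[0,t_4]$. If (G3) fails for a pair of times in $[t_1,t_2]\times[t_3,t_4]$, then some point $(t,t')$ of an $\eps$-grid of this rectangle satisfies
\[
|z_{t'}-z_t|\lesssim\eps,\qquad|\Im(\dot z_{t'}\overline{\dot z_t})|\lesssim\eps^{2/5}.
\]
Since $|\dot z|$ is bounded away from zero on $[t_1,t_2]$, each of these $O(\eps^{-2})$ events has conditional probability $O(\eps^{2+2/5})$. Letting $\eps\to0$ and then $L\to\infty$ proves (G3). Similarly, a return to $z_0$ during $[t_3,t_4]$ is covered by $O(\eps^{-1})$ events of probability $O(\eps^2)$. This completes (G2).
\end{proof}

\begin{proposition}\label{prop:generic}
Let $X$ solve \eqref{eq:euler} with $X_0\in\cC^{s-}$. Almost surely, for almost every $a$, the curve $t\mapsto\sz(G_t(a))$ is generic on every interval $[0,T]$.
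\end{proposition}

\begin{proof}
Put $\widehat B_t(a):=(A_t(a)-A_0(a))/\sigma$ and fix $r\in(0,s\wedge1)$. By \eqref{eq:A} and Schauder estimates, $\widehat B(a)$ is the Brownian motion $B(a)$ plus an adapted drift, which is bounded as long as $\|X_t\|_r\le L$. Stop the drift when this norm reaches $L$. Girsanov's theorem and the Cauchy--Schwarz inequality then give, for every Borel set $E\subset C([0,T];\fsl)$,
\begin{equation}\label{eq:girsanov}
\bP\Big(\widehat B(a)\in E,\ \sup_{t\le T}\|X_t\|_r<L\Big)\le C\,\bP(B(a)\in E)^{1/2}.
\end{equation}
Here $C$ depends only on $\gamma,r,T,L$ and on upper bounds for $\theta$ and $1/\sigma$. Letting $L\to\infty$, we see that the conclusion of Lemma~\ref{lem:bm} holds almost surely for each fixed $a$. Fubini's theorem completes the proof.
\end{proof}

\section{The Euler equations observed at one time}\label{sec:main}

Fix a countable set $\cE$ of continuous mean zero functions on $\T^2$, with $0\in\cE$. We call $X_0$ \emph{admissible} for $\gamma$ if
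\[
X_0\in\cC^{s-}\qquad\text{and}\qquad X_0-g\in\cC^{s+}\ \text{ for some }g\in\cE .
\]
Every $X_0\in\cC^{s+}$ is admissible. Any given $X_0\in\cC^{s-}$ can be made admissible by including it in $\cE$.

A \emph{history} is a tuple $(\gamma,\theta,\sigma,X)$ with $\gamma>1/2$, $\theta\ge0$, $\sigma>0$ and $X\in C([0,\infty);\cC^{s-})$. It determines $\Phi,G,\overline X,\widetilde X$ and $S$. We call it \emph{regular} if:
\begin{itemize}
\item $X_0$ is admissible;
\item \eqref{eq:lln} holds locally uniformly, and so does \eqref{eq:orth} for all $g\in\cE\cap\cC^{s-}$;
\item the conclusion of Proposition~\ref{prop:generic} holds.
\end{itemize}
We have shown that a solution with admissible initial condition is almost surely regular. The next two results compare two arbitrary regular histories. Objects belonging to the second one are marked by a prime.

\begin{lemma}\label{lem:compare}
Let $T,T',\chi>0$ and let $\Xi(x)=Rx+b$ be a rigid motion. Suppose that $X_T-\chi X'_{T'}\circ\Xi$ is smooth on a nonempty open set $U\subset\R^2$. Then $\gamma=\gamma'$, and
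\[
S_T(x,\xi)=\chi^2S'_{T'}(\Xi(x),R\xi),\qquad x\in U,\ \xi\ne0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lln}, $D_N\overline X_T$ is locally bounded, uniformly in $N$. Let $g$ be admissible for $\gamma$ and let $\nabla\Psi\in\cC^{s-}$. Then \eqref{eq:trivial}, \eqref{eq:deform} and \eqref{eq:orth} imply that, locally uniformly,
\begin{equation}\label{eq:orth2}
D_N\overline X_T(x,v)\cdot D_N(g\circ\Psi)(x,v)\to0 .
\end{equation}
In particular, $D_N\overline X_T(x,v)\cdot D_NX_T(x,v)$ has a positive limit for $v\ne0$. By \eqref{eq:trivial}, $X_T$ is not of class $\cC^{s+}$ near any point. The same applies to $X'_{T'}$ and $s'$. Hence $s=s'$, that is, $\gamma=\gamma'$.

Put $f=\overline X_T$ and $f'=\chi\overline X{}'_{T'}\circ\Xi$, so that $D_Nf'(x,v)=\chi D_N\overline X{}'_{T'}(\Xi(x),Rv)$. On $U$, the difference $f-f'$ equals $\chi\widetilde X'_{T'}\circ\Xi-\widetilde X_T$ plus a smooth function. Applying \eqref{eq:orth2} to each of the two histories, we get
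\[
|D_N(f-f')|^2=D_Nf\cdot D_N(f-f')-D_Nf'\cdot D_N(f-f')\to0
\]
locally uniformly in $U$. Thus $V_N(f;x,v,y)$ and $V_N(f';x,v,y)$ have the same limit for all $v$ and $y$. The assertion follows from \eqref{eq:lln} by Fourier inversion in $y$, since $S$ and $S'$ are even and continuous in $\xi\neq0$.
\end{proof}

\begin{proposition}\label{prop:inj}
Let $T,T'>0$. If $X_T-X'_{T'}$ is smooth on a nonempty open set, then $(\gamma,\theta,\sigma,T)=(\gamma',\theta',\sigma',T')$. If it is smooth everywhere, then also $X_t=X'_t$ for all $t\le T$.
\end{proposition}

\begin{proof}
Let $U$ be a disc on which the difference is smooth, or $U=\R^2$ in the second case. By Lemma~\ref{lem:compare}, $\gamma=\gamma'$ and $S_T=S'_{T'}$ on $U$. Put
\[
w(t):=\sigma^2e^{-2\theta(T-t)},\qquad \Psi_t:=\Phi_t\circ\Phi_T^{-1},\qquad z_t(x):=\sz(\nabla\Psi_t(x)).
\]

\emph{Step 1: the flow, up to a time change and rigid motions.}
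By \eqref{eq:S} and \eqref{eq:poisson}, the function $\lambda\mapsto S_T(x,(1,\lambda))$ is the Poisson transform of the image of $w(t)\dd t$ under $z(x)$. We have $\nabla\Psi_t(x)=G_t(a)G_T(a)^{-1}$ with $a=\Phi_T^{-1}(x)$, and $\Phi_T$ preserves Lebesgue measure. Hence, for almost every $x$, both $z(x)$ and $z'(x)$ are generic. Both end at $\sz(I)=i$, so Theorem~\ref{thm:curve} applies for almost every $x\in U$.

It follows that the relation $\int_0^tw=\int_0^{t'}w'$ defines a diffeomorphism $t\mapsto t'$ of $[0,T]$ onto $[0,T']$. It does not depend on $x$, and its derivative is
\[
\chi(t):=w(t)/w'(t').
\]
Moreover $z_t(x)=z'_{t'}(x)$ for almost every $x\in U$, and by continuity for all $x\in U$. This means that the derivative of $\Psi'_{t'}\circ\Psi_t^{-1}$ lies in $SO(2)$ on the connected open set $\Psi_t(U)$. Such a map is holomorphic with derivative of modulus one, so it is a rigid motion $\Xi_t(y)=R_ty+b_t$. Thus
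\begin{equation}\label{eq:rigid}
\Psi'_{t'}=\Xi_t\circ\Psi_t\qquad\text{on }U .
\end{equation}
Evaluating \eqref{eq:rigid} and its gradient at one point shows that $R_t$ and $b_t$ are $C^1$ in $t$.

\emph{Step 2: the time change.}
Differentiating \eqref{eq:rigid} in $t$ gives
\[
\chi(t)\,u'_{t'}(\Xi_t(y))=R_tu_t(y)+\dot R_ty+\dot b_t,\qquad y\in\Psi_t(U).
\]
Multiply by $R_t^{-1}$ and take the curl. We find that $X_t-\chi(t)X'_{t'}\circ\Xi_t$ is constant on $\Psi_t(U)$. For $0<t\le T$, Lemma~\ref{lem:compare} therefore yields
\[
S_t(y,\xi)=\chi(t)^2S'_{t'}(\Xi_t(y),R_t\xi),\qquad y=\Psi_t(x),\ x\in U.
\]
On the other hand, by \eqref{eq:S},
\[
S_t(y,\xi)=\frac{\sigma^2}{w(t)}\int_0^t\big|\nabla\Psi_\tau(x)\nabla\Psi_t(x)^{-1}\xi^\perp\big|^{-4\gamma}w(\tau)\dd\tau .
\]
By \eqref{eq:rigid} and the definition of the time change, $S'_{t'}(\Xi_t(y),R_t\xi)$ is the same integral with the prefactor $\sigma'^2/w'(t')$. Comparing the two, we get
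\[
\chi(t)^3=\sigma^2/\sigma'^2,\qquad 0<t\le T.
\]
But $\chi(T)=w(T)/w'(T')=\sigma^2/\sigma'^2$. Hence $\sigma=\sigma'$ and $\chi\equiv1$. Consequently $t'=t$, $T=T'$ and $w=w'$, which gives $\theta=\theta'$.

\emph{Step 3: the rigid motions.}
Let $U=\R^2$. The map $\Psi_t-\mathrm{id}$ is periodic. Its mean vanishes at $t=T$, and the time derivative of its mean is the mean of $u_t\circ\Psi_t$, which is zero. The same holds for $\Psi'_t-\mathrm{id}$. Therefore \eqref{eq:rigid} forces $R_t=I$ and $b_t=0$. So $\Psi=\Psi'$, $u=u'$ and $X=X'$ on $[0,T]$.
\end{proof}

We can now prove the main result. Let $\Pi_n$ be the projection onto the Fourier modes with $|k|>n$.

\begin{theorem}\label{thm:main}
Let $U\subset\T^2$ be a nonempty open set and let $n\ge0$. There are Borel maps $\cR_U$ and $\cR_n$, depending only on $\cE$ and on $U$, respectively $n$, with the following property. For all $\gamma>1/2$, $\theta\ge0$, $\sigma>0$ and every admissible $X_0$, in particular every $X_0\in\cC^{s+}$, the solution of \eqref{eq:euler} satisfies almost surely, for all $T>0$,
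\begin{align*}
\cR_U(X_T|_U)&=(\gamma,\theta,\sigma,T),\\
\cR_n(\Pi_nX_T)&=\big(\gamma,\theta,\sigma,T,\ (X_{t\wedge T})_{t\ge0},\ (W_{t\wedge T})_{t\ge0}\big).
\end{align*}
\end{theorem}

\begin{proof}
The regular histories form a Borel subset $\mathcal H$ of $\R^3\times C([0,\infty);C(\T^2))$. Indeed, each requirement is expressed by countably many limits, suprema and integrals of Borel functions of the history.

We use Blackwell's theorem \cite[III.26]{DM78} in the following form. If $f$ and $g$ are Borel maps from a standard Borel space into Polish spaces, and $g$ is constant on the fibers of $f$, then $g=\cR\circ f$ for a Borel map $\cR$. On $\mathcal H\times(0,\infty)$, Proposition~\ref{prop:inj} shows that $(\gamma,\theta,\sigma,T)$ is constant on the fibers of $X_T|_U$. It also shows that $(\gamma,\theta,\sigma,T,X_{\cdot\wedge T})$ is constant on the fibers of $\Pi_nX_T$, since trigonometric polynomials are smooth. The solution belongs to $\mathcal H$ almost surely. Finally, the Fourier coefficients of $W_{\cdot\wedge T}$ are recovered from the parameters and $X_{\cdot\wedge T}$ by means of \eqref{eq:euler}.
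\end{proof}

\begin{corollary}\label{cor:singular}
Let $\gamma>1/2$, $\theta\ge0$, $\sigma>0$, $T>0$, and let $X_0\in\cC^{s-}$ be deterministic.
\begin{enumerate}[(i)]
\item The laws of $X_T$ for any two different such tuples $(\gamma,\theta,\sigma,T,X_0)$ are mutually singular. In particular, the transition semigroup of \eqref{eq:euler} on $\cC^{s-}$ is not strong Feller at any time.
\item Up to null sets, the tail $\sigma$-field $\bigcap_n\sigma(\Pi_nX_T)$ equals $\sigma(W_t:t\le T)$.
\item The law of $X_T$ is singular with respect to every law on $H$ under which the Fourier modes belonging to different pairs $\pm k$ are independent. This includes all translation invariant Gaussian laws.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\cE=\{0,X_0,X_0'\}$. Then $\cR_0$ returns the tuple almost surely under each of the two laws.

For (ii), take $\cE=\{0,X_0\}$. A real Borel function of $W_{\cdot\wedge T}$ is almost surely equal to $f_n(\Pi_nX_T)$ for every $n$, with $f_n$ Borel. It is therefore almost surely equal to $\limsup_nf_n(\Pi_nX_T)$, which is tail measurable. The opposite inclusion holds because $X$ is adapted.

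For (iii), apply this to $\langle W_T,\cos x_1\rangle$. We obtain a tail measurable function on $H$ whose distribution under the law of $X_T$ has no atoms. Under a law with independent modes this function is almost surely constant, by Kolmogorov's zero-one law.
\end{proof}

\section{Discrete sampling}\label{sec:discrete}

A Borel reconstruction map does not by itself give estimators from finitely many observations that are consistent at every parameter value. For this we need compactness. In this section $\gamma$ is fixed and known, as in \cite{CKP21}, and $\cE=\{0\}$. Histories $(\theta,\sigma,X)$ carry the topology of $[0,\infty)\times(0,\infty)\times C([0,\infty);\cC^{s-})$.

\begin{lemma}\label{lem:compact}
There are compact sets $\cK_1\subset\cK_2\subset\cdots$ of regular histories such that, for all $\theta\ge0$, $\sigma>0$ and $X_0\in\cC^{s+}$, almost surely $(\theta,\sigma,X)\in\bigcup_j\cK_j$.
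\end{lemma}

\begin{proof}
The parameter space is the union of the compact sets
\[
\Theta_j=\{(\theta,\sigma,X_0):\ \theta\le j,\ 1/j\le\sigma\le j,\ \|X_0\|_{s+1/j}\le j\}\subset\R^2\times\cC^{s-}.
\]
It suffices to treat one $\Theta_j$, and we consider only histories with parameters in $\Theta_j$. Their laws are tight by Proposition~\ref{prop:wp}. Regularity amounts to countably many requirements of two types:
\begin{enumerate}[(a)]
\item \eqref{eq:lln} holds uniformly on a given compact set;
\item for given $T$ and $\eps$, the curve $\sz(G_\cdot(a))$ is generic on $[0,T]$ for all $a\in\T^2$ outside a set of measure at most $\eps$.
\end{enumerate}
By taking countable intersections, it is enough to show that each requirement holds on a closed set of histories whose probability is arbitrarily close to one, uniformly over $\Theta_j$.

For (a), note that $\mathrm{err}_N$ is a continuous function of the history. By Theorem~\ref{thm:lln}, the closed set $\{\mathrm{err}_N\le1/l\text{ for all }l\text{ and all }N\ge n_l\}$ will do if $n_l$ grows fast enough.

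For (b), note that the pairs $(A_0(a),\sigma)$ lie in a compact set $Q\subset\fsl\times(0,\infty)$. To a triple $(A_0,\sigma,B)\in Q\times C([0,T];\fsl)$ associate the curve $z$ of Lemma~\ref{lem:bm}. As in the proof of that lemma, (G1) follows from an almost sure property of $B$ alone, which holds on a compact set of Wiener measure close to one. Properties (G2) and (G3) say that the continuous functions
\[
\varphi_l(A_0,\sigma,B):=\min_{\substack{t,t'\in[1/l,T]\\|t-t'|\ge1/l}}\ |\dot z_t|\wedge|z_t-z_0|\wedge\big(|z_t-z_{t'}|+|\Im(\dot z_t\overline{\dot z_{t'}})|\big),\qquad l\ge 3/T,
\]
are all positive. The Wiener measure of $\{B:\varphi_l\le\delta\}$ is upper semicontinuous in $(A_0,\sigma)$, and it decreases to zero as $\delta\downarrow0$ by Lemma~\ref{lem:bm}. By Dini's theorem it does so uniformly on $Q$. Hence, for each $\eta>0$, there is a closed set $\mathcal G$ of triples, all giving generic curves, whose sections over $Q$ have Wiener measure at least $1-\eta$. Consider the histories for which
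\[
\operatorname{Leb}\{a\in\T^2:(A_0(a),\sigma,\widehat B(a))\notin\mathcal G\}\le\eps .
\]
They form a closed set by Fatou's lemma. By \eqref{eq:girsanov}, tightness and Markov's inequality, its probability tends to one as $\eta\to0$, uniformly over $\Theta_j$.
\end{proof}

Let $U\subset\T^2$ be open and nonempty, and suppose that $X_T$ is observed at the points of $U\cap\frac{2\pi}N\Z^2$. Take the smallest $j$ such that some element of $\cK_j\times[1/j,j]$, consisting of a history and an observation time, reproduces the data exactly. Let
\[
(\widehat\theta_N,\widehat\sigma_N,\widehat X^N,\widehat T_N)
\]
be such an element, and use a fixed default value if there is no such $j$. The choice can be made Borel in the data, because a continuous map on a compact metric space has a Borel right inverse on its image.

\begin{theorem}\label{thm:estimator}
Let $\gamma>1/2$ be known. For all $\theta\ge0$, $\sigma>0$, $T>0$ and $X_0\in\cC^{s+}$, almost surely
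\[
(\widehat\theta_N,\widehat\sigma_N,\widehat T_N)\to(\theta,\sigma,T).
\]
If $U=\T^2$, then also $\sup_{t\le T}\|\widehat X^N_t-X_t\|_r\to0$ almost surely, for every $r<s$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compact}, the true tuple $(\theta,\sigma,X,T)$ almost surely belongs to $\cK_j\times[1/j,j]$ for some random $j$. It reproduces the data for every $N$, so all the estimates lie in this compact set. Any limit point consists of a regular history and a positive time. Since the mesh tends to zero, its snapshot coincides with $X_T$ on $U$. By Proposition~\ref{prop:inj}, it has the true values of $\theta,\sigma,T$, and, if $U=\T^2$, the true trajectory on $[0,T]$.
\end{proof}

We close with some remarks on the scope of the results.
\begin{enumerate}
\item Some restriction on an unknown $X_0$ is necessary. By the Markov property, $X_T$ is also the state at time $T/2$ of a solution started from $X_{T/2}\in\cC^{s-}$. Hence no single map can return $T$ for all initial conditions in $\cC^{s-}$. We do not know whether one snapshot of a stationary solution determines its past.
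\item Theorem~\ref{thm:estimator} gives no rate, and its estimator is not meant for computation. The local spectral density is estimated explicitly through \eqref{eq:lln}, but the passage from it to the curve uses analytic continuation. We expect this step to be severely ill-posed.
\item The proofs use that the noise has a power-law spectrum and that the dissipation has order zero. They do not cover spatially smooth noise or dimension three. For dissipation of order $\alpha\in(4/3,2]$ and sufficiently regular power-law noise, the analogue of Corollary~\ref{cor:singular} is false by \cite{CHT25}.
\end{enumerate}

\appendix
\section{Appendix}

{\small
\begin{proof}[Proof of Proposition~\ref{prop:wp}]
We use two standard facts. The first is Yudovich's estimate \cite[Chapter~8]{MB02}: if $\|X_t\|_\infty\le R$ on a time interval of length $\ell$, then the flow over this interval and its inverse are H\"older continuous on $\T^2$, with exponent $e^{-CR\ell}$ and an absolute constant. The second follows from the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion: if $f_t:\T^2\to H$ is progressively measurable and $\|f_t\|_r\le L$, then for $r'<r$
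\begin{equation}\label{eq:kolm}
\bE\sup_{t_0\le T\le t_1}\Big\|\int_{t_0}^T\langle f_t(\cdot),\mathrm dW_t\rangle\Big\|_{r'}\lesssim L\sqrt{t_1-t_0}.
\end{equation}

Mollify $X_0$ and keep only the modes $|k|\le n$ of the noise. The resulting $X_0^n$ and $\phi^n$ converge to $X_0$ and $\phi$ in $\cC^{s-}$. The approximate equation has a global adapted solution $X^n$ that is smooth in space. See \cite{GV14}, and \cite[Theorems~2 and~5]{BF20} for the torus with friction; higher derivatives propagate as in the deterministic case once $\nabla u^n$ is bounded. The chain rule along the flow, applied to the vorticity equation and to the gradient of the velocity equation, gives \eqref{eq:Y} and \eqref{eq:A} for $X^n$. Here $\phi$ is replaced by $\phi^n$, also in the formula
\begin{equation}\label{eq:B}
B_T(a)=\int_0^T\big\langle(\nabla\nabla^\perp\Delta^{-1}\phi)(\Phi_t(a)),\mathrm dW_t\big\rangle .
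\end{equation}
The following bounds on a fixed interval $[0,T]$ are uniform in $n$ and over bounded sets of $(\theta,\sigma,X_0)$.

\emph{Step 1: the supremum norm.}
For $R\ge1$, let $\tau_R$ be the first time at which $\|X^n_t\|_\infty\ge R$. Split $[0,T]$ into $\lceil RT\rceil$ intervals of length at most $1/R$, and restart the flow and \eqref{eq:Y} at the beginning of each. Before $\tau_R$, the restarted flows are H\"older continuous with an absolute exponent and constant. By \eqref{eq:kolm}, each interval contributes $O(R^{-1/2})$ in expectation to the supremum norm. Thus
\[
\bE\sup_{t\le T\wedge\tau_R}\|X^n_t\|_\infty\lesssim\sqrt R,\qquad\text{and hence}\qquad\bP(\tau_R\le T)\lesssim R^{-1/2}.
\]

\emph{Step 2: H\"older norms.}
Up to time $T\wedge\tau_R$, the flow started at time zero and its inverse satisfy a deterministic H\"older bound. By \eqref{eq:Y} and \eqref{eq:kolm}, $\sup_{t\le T\wedge\tau_R}\|X^n_t\|_r$ is bounded in probability for some $r=r(R,T)>0$. A bound on $\|X^n_t\|_r$, with $r$ not an integer, bounds the gradients of the flow and its inverse in $\cC^r$. After stopping, \eqref{eq:Y} and \eqref{eq:kolm} then give boundedness in probability in $\cC^{r'}$ for all $r'<s\wedge(1+r)$. We iterate finitely many times and let $R\to\infty$. It follows that $\sup_{t\le T}\|X^n_t\|_r$ is bounded in probability for every $r<s$.

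\emph{Step 3: passage to the limit.}
It\^o's formula for the difference of two velocities gives
\[
\mathrm d\|u^n-u^m\|_{L^2}^2\le\big(2\|\nabla u^n\|_\infty\|u^n-u^m\|^2_{L^2}+\eps_{nm}\big)\dd t+\text{a local martingale differential},
\]
where $\eps_{nm}\to0$ as $n,m\to\infty$. By stopping and Gronwall's lemma, $u^n$ is Cauchy in probability in $C([0,T];L^2)$. By Step~2 and interpolation, $X^n$ converges in probability in $C([0,T];\cC^{s-})$. The flows and the Hessians of the pressures then converge uniformly. So the limit solves \eqref{eq:euler} and satisfies \eqref{eq:Y}, \eqref{eq:A} and \eqref{eq:B}. The same energy estimate, in which the noise now cancels, proves uniqueness. Tightness follows from Step~2 and the Arzel\`a--Ascoli theorem, because the equation gives H\"older continuity in time in a negative Sobolev norm.

Finally, by \eqref{eq:phi} and \eqref{eq:B}, the quadratic variation of $\operatorname{tr}(E^\top B_T(a))$, for $E\in\fsl$, is
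\[
\frac T{4\pi^2}\sum_{k\ne0}|k|^{-4\gamma-4}(k^\perp\cdot Ek)^2 .
\]
By L\'evy's characterization, $B(a)$ is a Brownian motion. The sum vanishes only if every $k$ is an eigenvector of $E$, which for a traceless matrix means $E=0$.
\end{proof}
}

\end{document}
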